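# Transfer Conformal Prediction from Many Small Sources of Unknown Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Source data can shorten conformal prediction intervals, but a source may be too small for its relevance to be tested. We study regression under posterior drift with $n$ target observations and $K$ sources of $m$ observations each. A fixed but unidentified fraction of the sources have a regression function within $h$ of the target's. Responses are sub-exponential, and the target noise is smooth, symmetric, unimodal and independent of the covariates. For linear models with $d$ bounded, well-conditioned features, we construct an interval with distribution-free finite-sample coverage and bound its excess length over the oracle. A lower bound for all valid procedures, proved for histogram features and logistic noise, matches it up to a power of $\log(nd)$, uniformly in $m$, $K$ and $h$. A parallel result holds for Hölder regression. The total source sample size does not determine the rate. In the worst case, sources with one observation are useless however numerous they are. For $m\ge2$ and $L=\min\{m,\log(eK)\}$, the rate contains the dimension-free term

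$$\frac1n+\frac1{\sqrt{mLn}}+\frac1{L\max\{n^{1/2},\,m^{2/3}n^{1/3}\}},$$

which is of order $1/n$ exactly when $mL\gtrsim n$.

**Keywords:** Conformal prediction; Minimax excess length; Moment matching; Posterior drift; Source detection.

## 1. Introduction

Conformal prediction turns any regression estimate into an interval that covers a new response with probability at least $1-\alpha$, whatever the distribution of the data (Vovk et al., 2005; Lei et al., 2018). The guarantee says nothing about length. With few target observations, the regression estimate is poor and the interval is wide.

Transfer learning addresses this by borrowing from related sources (Li et al., 2022; Tian and Feng, 2023). Fisch et al. (2021) brought the idea to conformal prediction for exchangeable tasks. Zhang et al. (2026) treated posterior drift, where the sources share the target's covariate law but not its conditional law. They identify informative sources through an estimated conditional Kullback–Leibler divergence. This is consistent when every source is large and the informative ones are separated from the rest (their Theorem 16). They conclude that efficiency is governed by the total number of informative observations, however these are divided among sources (their Remark 18).

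A difficulty arises when the sources are numerous and small, as when each is a single clinic or user. No source can then be classified reliably, and separation need not hold. This paper determines how short a valid interval can be when the informative set is unknown, for every number and size of sources.

Several lines of work bear on this question. Hanneke and Kpotufe (2022), Hanneke and Xu (2026) and Chakraborty and Maity (2026) show that adapting to unknown source relevance can be costly. Meng and Li (2026) show that honest confidence intervals cannot beat the target-only parametric rate when discrepancies are unrestricted. Qiao and Valiant (2018) and Tian et al. (2026) study corrupted batches or tasks, and Charikar et al. (2017) introduced learning from a few trusted and many untrusted points. Our irrelevant sources are less hostile than corrupted batches, because each is an i.i.d. sample from some law. The rates below depend on this difference.

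Two methods are closest to ours. Kong et al. (2020) and Jain et al. (2023) reduce dimension using products of two observations from one batch. Jain et al. reach regression error $\epsilon$ from roughly $d/\epsilon^4$ batches of size two together with some larger batches. Diakonikolas et al. (2025) reduce dimension repeatedly, using reweighted second moments, to estimate a Gaussian mean under mean-shift contamination; see also Kotekal and Gao (2025). Our transferring step uses both ideas. In the Gaussian model, unlimited data identify the mixing distribution. Sources of size $m$ may reveal only its first $m$ moments (compare Tian et al., 2017), and the target sample must resolve what remains.

Our contributions are as follows. The rate statements assume a fixed informative fraction and the regularity conditions of Section 4.

- We give an interval with finite-sample coverage for arbitrary distributions. Its length guarantee needs no separation between sources, and the procedure knows neither the drift $h$ nor the informative fraction.
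- We prove a lower bound for all valid procedures, with histogram features and logistic noise. It matches the upper bound up to $\log^7(end)$, a factor that does not involve $K$. The result therefore covers everything from one source to unlimited sources.
- We show that ignorance of the informative set can cost a power of $n$, even if 99% of the sources have exactly the target distribution. For $m\ge2$, the dimension-free part of this cost disappears, up to logarithms, at $m\approx n$ with polynomially many sources and at $m\approx\sqrt n$ with exponentially many.
- We obtain the corresponding rate for Hölder regression with uniform design, up to logarithms, with no smoothness required of the sources.

Two technical results make the bounds meet for all $K$. Lemma 8 bounds the variance of polynomial source weights using only second moments. Lemma 10 hides every vertex of a hypercube behind a single sequence of moments.

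Section 2 reviews split conformal prediction and defines excess length. Section 3 describes the method, Section 4 states its properties, and Section 5 concludes. The Appendix contains all proofs.

## 2. Preliminaries

This section fixes the notions of validity and efficiency.

### 2.1 Split conformal prediction

Let $\widehat\mu$ be fitted independently of $n'$ target calibration points. Let $\widehat q$ be the $\lceil(1-\alpha)(n'+1)\rceil$-th smallest of their residuals $|Y_i-\widehat\mu(X_i)|$. The interval

$$\widehat C(x)=[\widehat\mu(x)-\widehat q,\ \widehat\mu(x)+\widehat q]\tag{1}$$

satisfies $\Pr\{Y_{new}\in\widehat C(X_{new})\}\ge1-\alpha$ for a new target point (Lei et al., 2018). We call a possibly randomized set-valued procedure *valid* if this inequality holds for all target and source distributions. Throughout, $\alpha\in(0,1)$ is fixed and $n\ge4/\alpha$.

### 2.2 Excess length

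Suppose the target satisfies $Y=\mu_0(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a symmetric unimodal density. Define $q$ by $\Pr(|\varepsilon|\le q)=1-\alpha$. The oracle interval $\mu_0(x)\pm q$ is shortest on average among sets with coverage $1-\alpha$. With $|\cdot|$ denoting Lebesgue measure, the excess length of a procedure is

$$\mathcal E(\widehat C)=\mathbb E|\widehat C(X_{new})|-2q.$$

## 3. Methodology

We describe the data in Section 3.1, the procedure in Section 3.2, and its source weights in Section 3.3.

### 3.1 Problem set-up and transferability

We observe $n$ i.i.d. pairs from a target law $Q$ and $m$ i.i.d. pairs from each of the source laws $P^{(1)},\dots,P^{(K)}$. All samples are independent, and $N=Km$. The regression functions are $\mu_0$ for the target and $\mu_k$ for source $k$. With $P_X$ the common covariate law, the unknown informative set is

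$$\mathcal A_h=\{k:\|\mu_k-\mu_0\|_{L^2(P_X)}\le h\}.$$

We are given a feature map $\phi:\mathcal X\to\mathbb R^d$ and a constant $B\ge10$. Each observation is summarized by

$$Z=Y\phi(X)/b,\qquad b=6B^{3/2}.$$

Write $\theta_0$ and $\theta_k$ for the means of $Z$ under $Q$ and $P^{(k)}$, and $\Pi_V$ for orthogonal projection onto $V$. Set

$$L=\min\{m,\log(eK)\},\qquad \Psi=\frac1n+\frac1{\sqrt{mLn}}+\frac1{L\max\{n^{1/2},m^{2/3}n^{1/3}\}}.\tag{2}$$

### 3.2 Transfer conformal prediction with an unknown informative set

Assume $m\ge2$. Put $\ell=\log(en)$ and $R=2\lceil40\ell\rceil+1$, and let $C_0$ be a sufficiently large absolute constant. Let $T$ be the largest nonnegative integer with $3^T\le(C_0\ell^3\sqrt n\,\Psi)^{-1}$, or $T=0$ if there is none. For $0\le t\le T$, define

$$D_t=3^t,\qquad J_{t+1}=\lceil D_T\sqrt n/D_t^2\rceil,\qquad J_*=J_{T+1}.$$

Cut each source into $3T+2$ blocks of size $M=\lfloor m/(3T+2)\rfloor$. Cut the target sample into parts $\mathcal I_1,\dots,\mathcal I_4$ of size $n'=\lfloor n/4\rfloor$.

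#### 3.2.1 Transferring step

Start from $V_0=\mathbb R^d$ and the center $c_0=0$. At each stage $t=0,\dots,T$, do the following.

1. If $t=0$, set $\widehat w_k=1$ for all $k$. Otherwise compute $\widehat w_k$ from an unused block of source $k$, as in Section 3.3.
2. Let $\bar Z_k,\bar Z_k'$ be the means of $\Pi_{V_t}Z$ over two further unused blocks of source $k$, and form
$$\widehat\Sigma_t=\frac1{2K}\sum_{k=1}^K\widehat w_k(\bar Z_k\bar Z_k'^\top+\bar Z_k'\bar Z_k^\top).\tag{3}$$
3. Regard $\widehat\Sigma_t$ as an operator on $V_t$ and order its eigenvalues decreasingly. Let $V_{t+1}$ be the span of the first $J_{t+1}$ eigenvectors, and $W_t\subseteq V_{t+1}$ the span of the first $J_*$. If there are too few eigenvectors, take them all.
4. If $t<T$, compute the means of $\Pi_{W_t}Z$ over $R$ unused blocks of $\mathcal I_1$, each of size $\lfloor n'/(TR)\rfloor$. Select the mean whose median distance to the $R$ means is smallest. Its projection onto the ball $\{\|v\|\le1/4\}$ is the new center $c_{t+1}$.

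#### 3.2.2 Debiasing step

Let $\bar Z(\mathcal I)$ denote the mean of $Z$ over $\mathcal I$. Set

$$W=W_0+\dots+W_T+\operatorname{span}\{\bar Z(\mathcal I_2)\},\qquad\widehat\theta=\Pi_W\bar Z(\mathcal I_3).$$

Let $\widehat G$ be the average of $\phi(X)\phi(X)^\top$ over the sources and $\mathcal I_1\cup\mathcal I_2\cup\mathcal I_3$. Obtain $\widehat G_+$ by raising any eigenvalue below $1/(2B)$ to that value. The estimate $\widehat\mu(x)$ is $b\,\phi(x)^\top\widehat G_+^{-1}\widehat\theta$, clipped to $[-B,B]$.

#### 3.2.3 Conformal step

Calibrate $\widehat\mu$ on $\mathcal I_4$ and report (1). When $m=1$, omit the transferring step and use $W=\operatorname{span}\{\bar Z(\mathcal I_2)\}$.

### 3.3 Source screening

At stage $t\ge1$, the weights should favor sources for which $x_k=\Pi_{V_t}\theta_k-c_t$ has norm at most about $1/D_t$.

**Hard weights, used when $K<n^8$.** Split the block into $R$ pairs of sub-blocks of size $M'=\lfloor M/(2R)\rfloor$. For each pair, take the inner product of the two means of $\Pi_{V_t}Z-c_t$. Set $\widehat w_k=1$ if the median of these products is at most $2/D_t^2$, and $\widehat w_k=0$ otherwise.

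**Polynomial weights, used when $K\ge n^8$.** For odd $D$, the Fejér formula

$$g_D(\sin\vartheta)=\Big(\frac{\sin D\vartheta}{D\sin\vartheta}\Big)^2$$

defines an even polynomial of degree $2D-2$. Hence $u\mapsto g_{D_t}(\|u-c_t\|)$ is a polynomial on $V_t$. Every polynomial of degree at most $M$ has a unique *polar form*: a symmetric function of $M$ arguments, affine in each, that equals the polynomial when all arguments coincide. Let $\widehat w_k$ be this polar form evaluated at the $M$ vectors $\Pi_{V_t}Z$ of the block.

**Remark 1.** Neither rule tries to recover $\mathcal A_h$. A polynomial weight can be negative and very noisy. It is unbiased, however, and averaging over many sources gives a resolution that no single source supports. Finer weights permit a smaller subspace, and a smaller subspace makes the next weights less noisy.

## 4. Theoretical properties

Section 4.1 gives the upper bound, Section 4.2 the lower bound, and Section 4.3 the nonparametric case.

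### 4.1 Coverage and width

**Assumption 1.** The target and all sources have covariate law $P_X$, and each satisfies $\mathbb E\{\exp(|Y|/B)\mid X\}\le2$.

**Assumption 2.** We have $\|\phi(x)\|^2\le Bd$ for all $x$, and the eigenvalues of $G=\mathbb E\phi(X)\phi(X)^\top$ lie in $[1/B,B]$.

**Assumption 3.** Under $Q$, $Y=\mu_0(X)+\varepsilon$ with $\varepsilon$ independent of $X$. Its density $f$ is symmetric, has a bounded continuous derivative, and satisfies $f'<0$ on $(0,\infty)$.

**Assumption 4.** We have $|\mathcal A_h|\ge\gamma K$ for a fixed $\gamma\in(0,1)$.

The source regression functions need not be linear in $\phi$, and the source noise may be skewed or heteroscedastic. The procedure does not know $P_X$, $f$, $h$ or $\gamma$. Define

$$\mathcal R=\begin{cases}\min\Big\{1,\ \dfrac dn,\ h^2+\dfrac dN+\sqrt{\dfrac d{Nm}}+\Psi\Big\},&m\ge2,\\[3mm]\min\{1,\ d/n\},&m=1.\end{cases}\tag{4}$$

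**Theorem 2 (Coverage and width).** *The interval of Section 3 is valid. Under Assumptions 1–4,*

$$\mathcal E(\widehat C)+\int\Big|\Pr\{Y_{new}\in\widehat C(x)\mid X_{new}=x\}-(1-\alpha)\Big|\,dP_X(x)\le C\{a^2+\mathcal R\log^7(end)\},$$

*where $a$ is the $L^2(P_X)$ distance from $\mu_0$ to the span of the features, and $C$ depends only on $\alpha,\gamma,B,f$.*

The integral also controls group-conditional coverage. For every measurable group $E$ of positive probability, coverage given $X_{new}\in E$ differs from $1-\alpha$ by at most the right side divided by $P_X(E)$.

### 4.2 Minimax lower bound

Let $P_X$ be uniform on $[0,1]$, and take the histogram features $\phi_j=\sqrt d\,\mathbf 1_{[(j-1)/d,\,j/d)}$. These satisfy Assumption 2.

**Theorem 3 (Lower bound).** *Take these features and let $f$ be the standard logistic density. For all $m,K,d\ge1$, all $h\ge0$ and every valid procedure $\widehat C$, there are laws satisfying Assumptions 1–4, with all regression functions in the span of the features, for which*

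$$\mathcal E(\widehat C)\ge c\,\mathcal R.$$

*The constant $c>0$ depends only on $\alpha$ and $\gamma$.*

Thus, up to $\log^7(end)$, $\mathcal R$ is the minimax excess length for linear target models with logistic noise, in the worst case over features satisfying Assumption 2. Particular designs may be easier.

**Remark 4.** If $\mathcal A_h$ is revealed, the corresponding rate is $\min\{1,d/n,h^2+d/N+1/n\}$ for every $m\ge1$, up to a factor $\log(ed)$. This depends on the sources only through $N$, in agreement with Zhang et al. (2026). The further terms in (4) are the cost of not knowing $\mathcal A_h$.

Table 1 shows this cost. From (2), $\Psi\asymp1/n$ if and only if $mL\gtrsim n$. With polynomially many sources there is also a plateau: increasing $m$ from $2$ to $n^{1/4}$ improves $\Psi$ by at most a logarithm.

**Table 1.** Minimax excess length, up to logarithms, when $h=0$, $n\le d\le n^{O(1)}$ and $K\ge dn^2$.

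| Source size | $\mathcal A_h$ known | Unknown, $K\le n^{O(1)}$ | Unknown, $K\ge e^m$ |
|---|---|---|---|
| $m=1$ | $n^{-1}$ | $1$ | $1$ |
| $2\le m\le n^{1/4}$ | $n^{-1}$ | $n^{-1/2}$ | $m^{-1}n^{-1/2}$ |
| $n^{1/4}\le m\le n^{1/2}$ | $n^{-1}$ | $m^{-2/3}n^{-1/3}$ | $m^{-1}n^{-1/2}$ |
| $n^{1/2}\le m\le n$ | $n^{-1}$ | $m^{-2/3}n^{-1/3}$ | $n^{-1}$ |
| $m\ge n$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

### 4.3 Nonparametric regression

**Theorem 5 (Hölder regression).** *Let $P_X$ be uniform on $[0,1]^p$ and let $f$ be standard logistic. Consider all laws satisfying Assumptions 1, 3 and 4 with $\mu_0$ in the unit Hölder ball of order $\beta>0$. For $m\ge2$, put*

$$\mathcal R_\beta=\min\Big\{n^{-\frac{2\beta}{2\beta+p}},\ h^2+N^{-\frac{2\beta}{2\beta+p}}+(Nm)^{-\frac{2\beta}{4\beta+p}}+\Psi\Big\},$$

*and for $m=1$ put $\mathcal R_\beta=n^{-2\beta/(2\beta+p)}$. The minimax excess length of valid procedures over this class lies between $c\mathcal R_\beta$ and $C\mathcal R_\beta\log^7(en)$. The constants depend only on $\alpha,\gamma,B,\beta,p$.*

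In this theorem the number of features is chosen using $\beta$ and $h$.

## 5. Conclusion and Future Work

When source relevance is unknown, the way observations are divided among sources affects the exponent of the best achievable excess length. In the models above, we have determined this dependence up to logarithms for every number and size of sources.

Several questions remain. We have not found the sharp logarithmic factors or the dependence on a vanishing fraction $\gamma$. The lower bound uses the bounded score of the logistic density and does not cover Gaussian noise as written. Unequal source sizes, sparse models and numerical performance are also left for future work.

## Appendix A. Proofs

Constants $c,C$ may change from line to line. We use three published facts.

**(F1)** (Tropp, 2016, Theorem I.) Let $S=\sum_iS_i$ be a sum of independent centered matrices with at most $d$ rows and columns. Put $v=\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\}$. Then
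$$\mathbb E\|S\|^2\le Cv\log(ed)+C\log^2(ed)\,\mathbb E\max_i\|S_i\|^2.$$

For the other two, let $g$ be a polynomial of degree at most $k$ with $|g|\le1$ on $[-1,1]$ (see Rivlin, 1990; Borwein and Erdélyi, 1995).

**(F2)** (Bernstein.) For complex $t$, $|g(t)|\le e^{k\Gamma(t)}$, where $\Gamma\ge0$ is defined by $2\cosh\Gamma(t)=|t-1|+|t+1|$.

**(F3)** (V. A. Markov.) The coefficient of $t^l$ in $g$ has absolute value at most $k^l/l!$.

Assumption 1 gives $|\mu_k|\le B$ and $\mathbb E(Y^2\mid X)\le2B^2$. With Assumption 2, it follows that under every law

$$\mathbb EZZ^\top\preceq I/16,\qquad\|\theta_k\|\le1/4,\qquad\text{and}\qquad\|\theta_k-\theta_0\|\le h\ \text{ for }k\in\mathcal A_h.\tag{A.1}$$

### A.1 Some lemmas

**Lemma 6.** *Let $u,c,u_1,\dots,u_K$ lie in a subspace $V$, let $w_k\in[0,1]$, and put $\Sigma=K^{-1}\sum_kw_ku_ku_k^\top$. Suppose $w_k\|u_k-c\|^2\le4/D^2$ for all $k$. Suppose also that at least $\gamma K$ indices satisfy both $w_k\ge2/5$ and $\|u_k-u\|\le h$. Let $\widehat\Sigma$ be a symmetric operator on $V$ with*

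$$|v^\top(\widehat\Sigma-\Sigma)v|\le\tfrac12v^\top\Sigma v+\epsilon\quad\text{for all unit }v\in V.\tag{A.2}$$

*If $U$ is spanned by its first $j\ge1$ eigenvectors, then*

$$\|u-\Pi_Uu\|^2\le2h^2+\frac{120}{\gamma D^2j}+\frac{20\epsilon}\gamma.$$

**Lemma 7.** *Suppose Assumptions 1 and 2 hold. Fix a subspace $V$ and weights $w_k\in[0,1]$, and put $u_k=\Pi_V\theta_k$. The matrix (3), formed with these weights, satisfies (A.2) for a random $\epsilon\ge0$ with*

$$\mathbb E\epsilon\le\frac{C\log^5(ed)}M\Big(\frac dK+\sqrt{\frac dK}\Big).$$

**Lemma 8.** *Let $Z_1,\dots,Z_M$ be i.i.d. vectors in a space of dimension at most $J$, with mean $u$ and covariance at most $I$. Let $\|u-c\|\le1/2$, and let $D$ be odd with $2D\le M$. The polar form $\widehat w$ of $g_D(\|\cdot-c\|)$ at these vectors satisfies $\mathbb E\widehat w=g_D(\|u-c\|)$. For an absolute constant $C$,*

$$\mathbb E\widehat w^2\le8\exp\Big[C\min\Big\{\frac{D^2}M+\Big(\frac{D^2\sqrt J}M\Big)^{2/3},\ D\log(J+2D)\Big\}\Big].$$

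**Lemma 9.** *Suppose Assumptions 1 and 3 hold. Fix $\widehat\mu$ with $|\widehat\mu|\le B$, and put $\Delta=\|\widehat\mu-\mu_0\|_{L^2(P_X)}$. The interval (1), calibrated on $\mathcal I_4$, has excess length at most $C(\Delta^2+1/n)$. Its coverage given $X_{new}=x$ differs from $1-\alpha$ by at most $C\{\Delta^2+1/n+|\widehat\mu(x)-\mu_0(x)|^2\}$.*

The next two lemmas follow the moment-matching approach to lower bounds (Lepski et al., 1999; Cai and Low, 2011). Here $2^J$ priors must be matched at once, and each must keep most of its mass at one point.

**Lemma 10.** *Let $J,\Lambda\ge1$ be integers, let $\rho,r>0$, and put $z=e\sqrt{3J}\,\Lambda\rho/r$. There is a positive measure $\pi$ on $[-r,r]^J$, of mass $|\pi|\le e^z-1$, with the following properties.*

1. *For each $\omega\in\{\pm1\}^J$ there is a signed measure $\nu_\omega$ with $-\pi\le\nu_\omega\le\pi$ such that $\int p\,d\nu_\omega=p(\rho\omega)-p(0)$ for every polynomial $p$ of degree at most $\Lambda$.*
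2. *For all $y\in\mathbb R^J$ and $l\ge2$, $\int|\langle y,v\rangle|^l\,d\pi(v)\le|\pi|\,(r\sqrt l\,\|y\|)^l$.*

**Lemma 11.** *Let $E_1,\dots,E_J$ be disjoint sets with $P_X(E_j)\le1/J$. Let $\varphi:\mathcal X\to[0,1]$ vanish off their union and satisfy $\int_{E_j}\varphi^2dP_X\ge c_\varphi/J$. Write $\mu^v=\varphi\sum_jv_j\mathbf 1_{E_j}$. For a sufficiently small $c_1=c_1(\alpha,\gamma)>0$, suppose that $0<\rho^2\le c_1\min\{1,J/n\}$ and that one of the following holds:*

- *(a) $\rho\le h$;*
- *(b) $\rho^2\le c_1J/N$;*
- *(c) $m=1$, or $\rho^2\le c_1\sqrt{J/(Nm)}$;*
- *(d) $JL^2\rho^2\le c_1\min\{1,(\sqrt{LJ}+L)/m\}$.*

*Then every valid procedure has excess length at least $c\rho^2$ at some laws satisfying Assumptions 1, 3 and 4, where $c=c(\alpha,c_\varphi)>0$. These laws have logistic target noise, target mean $\mu^{\rho\omega}$ for some $\omega\in\{\pm1\}^J$, and source means of the form $\mu^v$.*

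### A.2 Proofs of lemmas

**Proof of Lemma 6.** Put $\Sigma_c=K^{-1}\sum_kw_k(u_k-c)(u_k-c)^\top$. Then $\Sigma\preceq2cc^\top+2\Sigma_c$ and $\operatorname{tr}\Sigma_c\le4/D^2$. Weyl's inequality gives
$$\lambda_{j+1}(\Sigma)\le2\lambda_j(\Sigma_c)\le8/(D^2j).$$
By (A.2), $\lambda_{j+1}(\widehat\Sigma)\le12/(D^2j)+\epsilon$.

We may assume $u\notin U$. Let $v$ be the unit vector along $u-\Pi_Uu$. Using (A.2) again,
$$v^\top\Sigma v\le2(v^\top\widehat\Sigma v+\epsilon)\le24/(D^2j)+4\epsilon.$$
One of the distinguished indices therefore satisfies $\langle v,u_k\rangle^2\le\frac5{2\gamma}\{24/(D^2j)+4\epsilon\}$. The claim follows from $\|u-\Pi_Uu\|^2=\langle v,u\rangle^2\le2h^2+2\langle v,u_k\rangle^2$. ∎

**Proof of Lemma 7.** Write $\bar Z_k=u_k+\xi_k$ and $\bar Z_k'=u_k+\xi_k'$. The noise vectors are independent and centered, with covariance at most $I/M$. For $s\ge2$ we have $(\mathbb E\|Z\|^s)^{1/s}\le Cs\sqrt d$. Symmetrization and Khintchine's inequality give $(\mathbb E\|\xi_k\|^s)^{1/s}\le Cs^{3/2}\sqrt{d/M}$. Taking $s=4\log(eK)$ yields

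$$\big(\mathbb E\max_k\|\xi_k\|^4\big)^{1/2}\le C\log^3(eK)\,d/M,\tag{A.3}$$

and likewise for $\xi_k'$.

The vectors $(w_k\langle v,u_k\rangle)_{k\le K}$, for $v\in V$, form a subspace of $\mathbb R^K$ of dimension at most $d$. Let $O_k^\top$ be the rows of a matrix whose columns are an orthonormal basis of this subspace. Then $\sum_kO_kO_k^\top=I$, $\sum_k\|O_k\|^2\le d$ and $\|O_k\|\le1$. Define
$$S_1=\sum_kO_k(\xi_k+\xi_k')^\top,\qquad S_2=\sum_kw_k\xi_k\xi_k'^\top.$$
Since $w_k^2\le w_k$, Cauchy–Schwarz gives, for unit $v\in V$,
$$|v^\top(\widehat\Sigma-\Sigma)v|\le\sqrt{v^\top\Sigma v}\,\frac{\|S_1\|}{\sqrt K}+\frac{\|S_2\|}K.$$
So (A.2) holds with $\epsilon=\|S_1\|^2/(2K)+\|S_2\|/K$.

The variance parameters of $S_1$ and $S_2$ in (F1) are at most $2d/M$ and $Kd/M^2$. By (F1) and (A.3),
$$\mathbb E\epsilon\le\frac CM\Big\{\sqrt{\frac{d\log(ed)}K}+\log^2(ed)\log^3(eK)\frac dK\Big\}.$$
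Finally, $\log^3(eK)\,d/K\le C\log^3(ed)(d/K+\sqrt{d/K})$. This is immediate for $K\le d$, and for $K>d$ it follows from $\log(eK)=\log(ed)+\log(K/d)$. ∎

**Proof of Lemma 8.** Let $P=g_D(\|\cdot-c\|)$. Expand $P(u+y)=\sum_lA_l(y,\dots,y)$, where $A_l$ is a symmetric $l$-linear form. By uniqueness of the polar form,
$$\widehat w=\sum_l\binom Ml^{-1}\sum_{i_1<\dots<i_l}A_l(Z_{i_1}-u,\dots,Z_{i_l}-u).$$
The summands are orthogonal, and those with $l\ge1$ are centered. This proves unbiasedness. The covariance bound and the inequality $M(M-1)\cdots(M-l+1)\ge(M/e)^l$ give
$$\mathbb E\widehat w^2\le\sum_l\binom Ml^{-1}\|A_l\|_{HS}^2\le\sum_ll!\,\sigma^{2l}\|A_l\|_{HS}^2,\qquad\sigma^2=e/M.$$

Let $\zeta$ have independent standard complex Gaussian coordinates. Its monomials $\zeta^\kappa$ are orthogonal, with $\mathbb E|\zeta^\kappa|^2=\kappa!$. The last sum is therefore a Bargmann–Fock norm, and

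$$\mathbb E\widehat w^2\le\mathbb E|P(u+\sigma\zeta)|^2,\tag{A.4}$$

where $P$ is extended to complex arguments as a polynomial.

Put $t_0=\|u-c\|\le1/2$. After a rotation, $P(u+\sigma\zeta)=g_D(t)$, where
$$t^2=(t_0+\sigma\zeta_1)^2+\sigma^2\chi,\qquad\chi=\sum_{j\ge2}\zeta_j^2.$$
Choose the root $t$ nearer to $t_0+\sigma\zeta_1$. Then $|t-t_0-\sigma\zeta_1|^2\le\sigma^2|\chi|$, so $|t-t_0|\le\sigma(|\zeta_1|+|\chi|^{1/2})$.

Apply $\sqrt{x^2+y}\le x+y/(2x)$ to $|t\pm1|$, with $x=1\pm t_0$. This gives
$$\cosh\Gamma(t)\le1+\frac{|t-t_0|^2}{2(1-t_0^2)},$$
and hence $\Gamma(t)\le2|t-t_0|/\sqrt3$. By (F2), with $\lambda=5D\sigma$,
$$|g_D(t)|^2\le\exp(\lambda|\zeta_1|+\lambda|\chi|^{1/2}).$$

The variables $\zeta_1$ and $\chi$ are independent, and $\mathbb Ee^{\lambda|\zeta_1|}\le e^{\lambda^2/2}\mathbb Ee^{|\zeta_1|^2/2}=2e^{\lambda^2/2}$. The real and imaginary parts of $\zeta_j^2$ each have moment generating function $(1-\tau^2)^{-1/2}$. For $0<\tau\le1/2$ it follows that
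$$\mathbb Ee^{\lambda|\chi|^{1/2}}\le e^{\lambda^2/(2\tau)}\,\mathbb Ee^{\tau|\chi|/2}\le4\exp\{\lambda^2/(2\tau)+J\tau^2\}.$$
Taking $\tau=\min\{1/2,(\lambda^2/J)^{1/3}\}$ bounds (A.4) by $8\exp\{\frac32\lambda^2+\frac32(\lambda^4J)^{1/3}\}$. This is the first bound.

For the second, $e^{\Gamma(t)}\le2+2|t|\le3+4\|\zeta\|$, and $\mathbb E\|\zeta\|^{4D}\le(J+2D)^{2D}$. By (F2), the right side of (A.4) is at most $\{49(J+2D)\}^{2D}$. ∎

**Proof of Lemma 9.** Let $H(t,u)=\Pr(|\varepsilon-u|\le t)$. Symmetry gives $\partial_uH(t,0)=0$. As in Lei et al. (2018), it follows that

$$|H(t,u)-H(t,0)|\le\|f'\|_\infty u^2.\tag{A.5}$$

The residual distribution function $F$ is continuous and differs from $H(\cdot,0)$ by at most $C\Delta^2$. The variable $F(\widehat q)$ is a uniform order statistic, with mean $1-\alpha+O(1/n)$ and fourth central moment $O(n^{-2})$. Put $z(t)=H(t,0)-(1-\alpha)$. Since $\Delta\le2B$,
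$$|\mathbb Ez(\widehat q)|+\{\mathbb Ez(\widehat q)^4\}^{1/2}\le C(\Delta^2+1/n).$$
Together with (A.5), this proves the coverage claim.

For all $t\ge0$,
$$t-q\le\frac{z(t)}{2f(q)}+C(1+t)z(t)^2.$$
Near $q$ this is Taylor's theorem, and away from $q$ it holds because $|z(t)|$ is bounded below. At least $\lfloor\alpha(n'+1)\rfloor\ge\alpha n'/2$ residuals are at least $\widehat q$, so $\mathbb E\widehat q^{\,2}\le C$. Substitute $t=\widehat q$, take expectations and apply Cauchy–Schwarz. ∎

**Proof of Lemma 10.** Write $p=\sum_{l=0}^\Lambda p_l$, with $p_l$ homogeneous of degree $l$. Let $\sigma^1,\sigma^2,\dots$ be independent and uniform on $\{\pm1\}^J$. Put $s_i=\operatorname{sgn}\langle\sigma^i,\omega\rangle$, with $\operatorname{sgn}0=0$. By symmetry,
$$\mathbb Es_i=0,\qquad\mathbb E(s_i\sigma^i)=\kappa\omega,\qquad\kappa=\frac1J\,\mathbb E\Big|\sum_j\sigma^1_j\Big|\ge\frac1{\sqrt{3J}}.$$

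Let $\bar\sigma_l=(\sigma^1+\dots+\sigma^l)/l$, and expand $p_l(\bar\sigma_l)$ multilinearly. After multiplication by $s_1\cdots s_l$, every term that omits some $\sigma^i$ has mean zero. The remaining $l!$ terms give
$$\mathbb E\{s_1\cdots s_l\,p_l(\bar\sigma_l)\}=\frac{l!}{l^l}\,\kappa^lp_l(\omega).$$

By (F3) and the Hahn–Banach and Riesz theorems, there is a signed measure $\tau_l$ on $[-1,1]$, of total variation at most $\Lambda^l/l!$, that extracts the coefficient of $t^l$ from polynomials of degree at most $\Lambda$. Apply it to $t\mapsto p(tr\bar\sigma_l)$ to obtain
$$p(\rho\omega)-p(0)=\sum_{l=1}^\Lambda\Big(\frac\rho{r\kappa}\Big)^l\frac{l^l}{l!}\ \mathbb E\Big\{s_1\cdots s_l\int p(tr\bar\sigma_l)\,d\tau_l(t)\Big\}.$$

The right side, read as a functional of $p$, defines $\nu_\omega$. Define $\pi$ by the same expression with the signs $s_i$ deleted and $\tau_l$ replaced by $|\tau_l|$. Then $\pi$ does not depend on $\omega$, and $-\pi\le\nu_\omega\le\pi$. Since $l^l/l!\le e^l$, its mass is at most $\sum_{l\ge1}z^l/l!$.

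Finally, $\pi$ is a mixture of laws of $tr\bar\sigma_i$ with $|t|\le1$. Property 2 follows from the inequalities of Khintchine and Minkowski. ∎

**Proof of Lemma 11.**

*Reduction to sign recovery.* Let $I_u=[u-q,u+q]$. For a set $S$ of finite measure,
$$|S|-2q-\frac{\Pr(u+\varepsilon\in S)-(1-\alpha)}{f(q)}=\int_{S\triangle I_u}\Big|1-\frac{f(y-u)}{f(q)}\Big|\,dy.$$
Because $|f(y)-f(q)|\ge c\min\{1,\big||y|-q\big|\}$, the integral is at least $c\min\{1,|S\triangle I_u|\}^2$. Every valid procedure therefore satisfies

$$\mathcal E(\widehat C)\ge c\,\mathbb E\int\min\{1,|\widehat C(x)\triangle I_{\mu_0(x)}|\}^2\,dP_X(x).\tag{A.6}$$

For small $c_1$, $|I_{\rho\varphi(x)}\triangle I_{-\rho\varphi(x)}|=4\rho\varphi(x)$. The integrals in (A.6) over $E_j$, for the two choices $\mu_0=\pm\rho\varphi$, thus sum to at least $c\rho^2/J$. Let $\widehat\omega_j$ be the sign giving the smaller integral. When $\mu_0=\mu^{\rho\omega}$,

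$$\mathcal E(\widehat C)\ge\frac{c\rho^2}J\sum_j\Pr(\widehat\omega_j\ne\omega_j).\tag{A.7}$$

*A linear family of laws.* Put $f_\pm(y\mid x)=f(y\mp\rho\varphi(x))$, $\bar f=(f_++f_-)/2$ and $\eta=(f_+-f_-)/(2\rho\bar f)$. The logistic density satisfies $|(\log f)'|\le1$, so $|\eta|\le1$.

For $v\in[-1,1]^J$, let $P_v$ have covariate law $P_X$, with conditional density $\bar f(1+v_j\eta)$ on $E_j$ and $f$ elsewhere. Its regression function is $\mu^v$, and $P_{\rho\omega}$ satisfies Assumption 3. Its conditional density is at most $2\bar f$, and $\Pr(|\varepsilon|>t)\le2e^{-t}$. Hence, for $B\ge10$,
$$\mathbb E(e^{|Y|/B}-1\mid X)\le2\Big\{e^{1/B}\Big(1+\frac2{B-1}\Big)-1\Big\}\le1,$$
which is Assumption 1. The likelihood ratios satisfy

$$\int\frac{dP_v}{dP_{\mathbf 0}}\frac{dP_{v'}}{dP_{\mathbf 0}}\,dP_{\mathbf 0}=1+[v,v'],\qquad[v,v']=\sum_j\kappa_jv_jv_j',\tag{A.8}$$

where $\kappa_j=\int\eta^2\mathbf 1_{E_j}\,dP_{\mathbf 0}\le1/J$.

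Draw $\omega$ uniformly and take the target $P_{\rho\omega}$. Given $\omega$, draw $v_1,\dots,v_K$ independently from a law $\Xi_\omega$, and take the sources $P_{v_k}$. Put $\gamma'=1-(1-\gamma)/100$. In each case below, a source is informative with probability at least $\gamma'$. By Markov's inequality, Assumption 4 then fails with probability at most $0.01$. By (A.8), the target sample has Kullback–Leibler divergence at most $n\rho^2\le c_1J$ from $P_{\mathbf 0}^n$.

*Cases (a) and (b).* In case (a), take $\Xi_\omega=\delta_{\mathbf 0}$. In case (b), take $\Xi_\omega=\delta_{\rho\omega}$. The source data have divergence from $P_{\mathbf 0}^N$ equal to zero in the first case, and at most $N\rho^2\le c_1J$ in the second.

*Case (c).* We use a two-cluster prior; Chakraborty and Maity (2026) use a related one. Put $b'=\gamma'/(1-\gamma')$ and
$$\Xi_\omega=\gamma'\delta_{\rho\omega}+(1-\gamma')\delta_{-b'\rho\omega}.$$
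This law has mean zero and, for small $c_1$, is supported in $[-1,1]^J$. By (A.8), the $\chi^2$ divergence of one source sample from $P_{\mathbf 0}^m$ is at most $\sum_{l\ge2}\binom ml(b'\rho)^{2l}$. It vanishes if $m=1$.

For $m\ge2$ we may assume $J<K$, since otherwise (c) implies (b). Then $m\rho^2\le c_1$. The total source divergence is at most $Km^2(b'\rho)^4\le b'^4c_1^2J$.

*Case (d).* Put
$$\Lambda=\min\{m,\lceil7\log(eK)\rceil\},\qquad r^2=\frac1{8e}\min\Big\{1,\frac{\sqrt{\Lambda J}+\Lambda}m\Big\}.$$
Since $L\le\Lambda\le8L$, condition (d) with small $c_1$ gives $z\le\log(1/\gamma')$ in Lemma 10, and also $\rho^2\le r^2/J$. Define
$$\Xi_\omega=\frac{\delta_{\rho\omega}+\pi-\nu_\omega}{1+|\pi|},\qquad\Xi=\frac{\delta_{\mathbf 0}+\pi}{1+|\pi|}.$$
These are probability measures with equal moments up to degree $\Lambda$, and $\Xi_\omega(\{\rho\omega\})\ge e^{-z}\ge\gamma'$.

Let $\Upsilon=\Xi_\omega-\Xi$. By (A.8), the density of $\int P_v^m\,d\Upsilon(v)$ has squared $L^2(P_{\mathbf 0}^m)$ norm

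$$\sum_{l=\Lambda+1}^m\binom ml\iint[v,v']^l\,d\Upsilon(v)\,d\Upsilon(v').\tag{A.9}$$

The measure $|\Upsilon|$ is dominated by $(\delta_{\rho\omega}+\delta_{\mathbf 0}+\pi)/(1+|\pi|)$, which has mass at most $2$. On its support, $|[v,v']|\le r^2$. If either argument is drawn from $\pi/|\pi|$, property 2 of Lemma 10 bounds the $L^l$ norm of $[v,v']$ by $r^2\sqrt{l/J}$. If both lie in $\{\mathbf 0,\rho\omega\}$, then $|[v,v']|\le r^2/J$. Since $\binom ml\le(em/l)^l$, the $l$-th term of (A.9) is at most
$$4\Big(\frac{emr^2}{\max\{l,\sqrt{lJ}\}}\Big)^l\le4\cdot4^{-l}.$$

The two laws of one source sample are therefore within total variation $2^{-\Lambda}$, and they coincide if $\Lambda=m$. In either case, the law of all the source data is within total variation $0.01$ of a law that does not depend on $\omega$. We replace it by that law, at a cost of $0.01$.

*Conclusion.* In every case, a small $c_1$ makes the mutual information between $\omega$ and the data at most $J/50$. Let $p_j=\Pr(\widehat\omega_j\ne\omega_j)$. Independence of the signs and the inequalities of Fano and Pinsker give
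$$2\sum_j(1/2-p_j)^2\le\sum_jI(\omega_j;\widehat\omega_j)\le J/50.$$
Thus $J^{-1}\sum_jp_j\ge0.4$. After subtracting the two allowances of $0.01$, some configuration satisfying Assumption 4 has average error probability at least $0.38$. Now apply (A.7). ∎

### A.3 Proofs of theorems

**Proof of Theorem 2.** Validity holds because $\widehat\mu$ does not use $\mathcal I_4$. By Lemma 9 and $\mathcal R\ge1/n$, it remains to show

$$\mathbb E\|\widehat\mu-\mu_0\|_{L^2(P_X)}^2\le C\{a^2+\mathcal R\log^7(end)\}.\tag{A.10}$$

The left side is at most $4B^2$, so we may assume that $n$ exceeds a constant depending on $\gamma$. Steps 1–4 concern $m\ge2$. The constants that determine $C_0$ are absolute, by (A.1).

*Step 1: the tuning parameters.* We always have $M\ge cm/\ell$ and

$$\frac{J_*}{2n}\le\frac1{D_T\sqrt n}\le3C_0\ell^3\Psi.\tag{A.11}$$

If $T\ge1$, its definition gives

$$C_0\ell^3D_T\le\min\big\{\sqrt n,\ \sqrt{mL},\ L\max(1,m^{2/3}n^{-1/6})\big\}.\tag{A.12}$$

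Recall that $L\le m$. For large $C_0$, (A.12) implies that $T\le\ell$, all blocks are nonempty, $2D_T\le M$ and $J_*\ge C_0\ell^3$. For $1\le t\le T$, we also have

$$J_t\le n,\qquad D_t^2\sqrt{J_t}\le5D_T^{3/2}n^{1/4}.\tag{A.13}$$

*Step 2: the weights.* Condition on the earlier stages. Define $w_k=\widehat w_k$ at stage $0$ and for hard weights, and $w_k=g_{D_t}(\|x_k\|)$ for polynomial weights. We claim that

$$0\le w_k\le1,\qquad w_k\|x_k\|^2\le4/D_t^2,\qquad w_k\ge2/5\ \text{ whenever }\|x_k\|\le1/D_t.\tag{A.14}$$

This is immediate at stage $0$. For polynomial weights it follows from the Fejér formula: on $[-1,1]$ we have $0\le g_D\le1$ and $s^2g_D(s)\le D^{-2}$, while $g_D(s)\ge4/\pi^2$ for $|s|\le1/D$.

For hard weights, $L\le8\ell$. Since $D_T\ge3$, the maximum in (A.12) must equal $m^{2/3}n^{-1/6}$. Then (A.13) and $M'\ge cm/\ell^2$ give $D_t^2\sqrt{J_t}\le M'/100$.

Put $s=\|x_k\|^2$. Each inner product has mean $s$ and variance at most
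$$2s/M'+J_t/M'^2\le(s+2D_t^{-2})^2/64.$$
It is therefore within $(s+2D_t^{-2})/4$ of $s$ with probability at least $3/4$. By Hoeffding's inequality, the median is within the same distance except with probability $e^{-R/8}$. When it is, (A.14) holds.

Next, let $\epsilon_t$ be the smallest nonnegative number for which (A.2) holds at stage $t$, with $u_k=\Pi_{V_t}\theta_k$. At stage $0$ and for hard weights, Lemma 7 applies conditionally on the weights.

For polynomial weights, we apply Lemma 8 in one of two ways.

- If the maximum in (A.12) equals $1$, then $D_t\log(J_t+2D_t)\le CL/C_0$.
- Otherwise, (A.12) and (A.13) give $D_t^2/M+(D_t^2\sqrt{J_t}/M)^{2/3}\le CL/C_0$.

For large $C_0$, both give $\mathbb E\widehat w_k^2\le8e^{L/2}\le8\sqrt{eK}$. The three blocks used for a source are independent, so $\widehat\Sigma_t$ is conditionally unbiased for $K^{-1}\sum_kw_ku_ku_k^\top$. Its mean squared Frobenius error is at most $CJ_t^2/\sqrt K\le Cn^{-2}$. In all cases, therefore,

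$$\mathbb E\epsilon_t\le C\ell\log^5(ed)\Big(\frac dN+\sqrt{\frac d{Nm}}\Big)+\frac Cn.\tag{A.15}$$

*Step 3: the centers.* Each projected target block mean estimates $\Pi_{W_t}\theta_0$ with mean squared error at most $CJ_*\ell^2/n$. By (A.11) and (A.12), this is at most $C/(C_0D_T^2)$. Each mean is thus within $1/(6D_T)$ with probability at least $3/4$, and a majority are except with probability $e^{-R/8}$.

On that event, the selected mean is within $1/(3D_T)$ of a majority of the means. The two majorities intersect, and projection onto the ball cannot increase the error. Hence

$$\|c_{t+1}-\Pi_{W_t}\theta_0\|\le1/(2D_T).\tag{A.16}$$

Hard weights are used only when $K<n^8$. A union bound therefore shows that (A.14) and (A.16) hold at all stages with probability at least $1-1/n$.

*Step 4: the subspace error.* Work on this event, and put $\delta_t=\|\Pi_{V_t}\theta_0-\Pi_{W_t}\theta_0\|$. Let $t_*$ be the first $t$ with $\delta_t+h>1/(6D_t)$, or $T$ if there is none.

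For $t<t_*$ and $k\in\mathcal A_h$, the inclusions $W_t\subseteq V_{t+1}\subseteq V_t$ and (A.16) give
$$\|\Pi_{V_{t+1}}\theta_k-c_{t+1}\|\le h+\delta_t+\frac1{2D_T}\le\frac1{D_{t+1}}.$$
So every informative source has $w_k\ge2/5$ at stages $0,\dots,t_*$, and Lemma 6 applies at each of them. Taking $j=J_{t+1}$,

$$\|\Pi_{V_t}\theta_0-\Pi_{V_{t+1}}\theta_0\|^2\le C\Big(h^2+\frac1{D_T\sqrt n}+\epsilon_t\Big).\tag{A.17}$$

If $t_*=T$, this also bounds $\delta_{t_*}^2$, because $W_T=V_{T+1}$. If $t_*<T$, then $D_{t_*}^{-2}\le72(\delta_{t_*}^2+h^2)$. Lemma 6 with $j=J_*$ gives
$$\delta_{t_*}^2\le2h^2+\frac{20\epsilon_{t_*}}\gamma+\frac{8640}{\gamma J_*}(\delta_{t_*}^2+h^2).$$
Since $J_*\ge C_0\ell^3$ and $n$ is large, the last coefficient is at most $1/2$. So $\delta_{t_*}^2$ again obeys the bound in (A.17).

By orthogonality,
$$\operatorname{dist}^2(\theta_0,W_{t_*})=\sum_{t<t_*}\|\Pi_{V_t}\theta_0-\Pi_{V_{t+1}}\theta_0\|^2+\delta_{t_*}^2.$$
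Off the event, $\operatorname{dist}(\theta_0,W)\le1/4$. Summing over all stages and using (A.11) and (A.15), we obtain

$$\mathbb E\operatorname{dist}^2(\theta_0,W)\le C\log^7(end)\Big(h^2+\frac dN+\sqrt{\frac d{Nm}}+\Psi\Big).\tag{A.18}$$

*Step 5: debiasing.* The part $\mathcal I_3$ is independent of $W$, so
$$\mathbb E\|\widehat\theta-\theta_0\|^2\le\mathbb E\operatorname{dist}^2(\theta_0,W)+\mathbb E(\dim W)/n'.$$
Both terms are at most $Cd/n$, because $W\subseteq\mathbb R^d$ contains $\bar Z(\mathcal I_2)$. For $m\ge2$ we also have (A.18), and (A.11) gives $\dim W/n'\le C\ell^4\Psi$.

Let $\beta_0=bG^{-1}\theta_0$, so that $\beta_0^\top\phi$ is the $L^2(P_X)$ projection of $\mu_0$. The matrix $\widehat G$ averages at least $(N+n)/3$ i.i.d. terms. Direct calculation, and (F1) with Markov's inequality, give
$$\mathbb E\|(\widehat G-G)\beta_0\|^2\le\frac{Cd}{N+n},\qquad\Pr\Big(\|\widehat G-G\|>\frac1{2B}\Big)\le\frac{Cd\log(ed)}{N+n}.$$
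Off the latter event, $\widehat G_+=\widehat G$ and
$$b\widehat G^{-1}\widehat\theta-\beta_0=\widehat G^{-1}\{b(\widehat\theta-\theta_0)+(G-\widehat G)\beta_0\}.$$
Clipping cannot increase the error and keeps it below $2B$. Hence
$$\mathbb E\|\widehat\mu-\mu_0\|_{L^2(P_X)}^2\le\min\Big\{4B^2,\ a^2+C\,\mathbb E\|\widehat\theta-\theta_0\|^2+\frac{Cd\log(ed)}{N+n}\Big\},$$
which proves (A.10). ∎

**Proof of Theorem 3.** It suffices to prove the bound $c\min\{1,d/n,x\}$ for each summand $x$ in (4) and (2).

*The term $1/n$.* Let the target and all sources equal the law $Q$ with $\mu_0=0$. Define $Q'$ by
$$\frac{dQ'}{dQ}=1-n^{-1/2}\{\mathbf 1(y\in I_0)-(1-\alpha)\}\in[0,2].$$
Then $Q'(Y\in I_0)=1-\alpha-\alpha(1-\alpha)n^{-1/2}$. Put $S=\int\min\{1,|\widehat C(x)\triangle I_0|\}\,dP_X(x)$.

The procedure must also be valid for the target $Q'$ with the sources unchanged. Since $Q'$ has bounded conditional density, this forces $\mathbb E_{Q'}S\ge cn^{-1/2}$. Cauchy–Schwarz gives
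$$(\mathbb E_{Q'}S)^2\le(1+1/n)^n\,\mathbb E_QS^2.$$
By (A.6) and Jensen's inequality, the excess length under $Q$ is at least $c/n$.

*The terms involving $h$ or $d$.* For any $J\le d$, let each $E_j$ be a union of $\lfloor d/J\rfloor$ histogram cells, and let $\varphi=1$ on their union. Lemma 11 applies with $c_\varphi=1/2$.

Take $J=d$ and $\rho^2=c_1\min\{1,d/n,x\}$. Cases (a), (b) and (c) handle $x=h^2$, $x=d/N$ and $x=\sqrt{d/(Nm)}$, respectively. When $m=1$, case (c) allows $\rho^2=c_1\min\{1,d/n\}$, which completes that case.

*The last two terms of $\Psi$.* Let $x$ be either term, and put $y=\min\{d/n,x\}$. We may assume $y>1/n$. Take $J=\lfloor ny\rfloor\in[1,d]$ and $\rho^2=c_1y/2$, so that $\rho^2\le c_1\min\{1,J/n\}$.

Both terms are at most $1/(L\sqrt n)$, so $JL^2y\le nL^2y^2\le1$. If $x=(mLn)^{-1/2}$, then also $JL^2y\le L/m$. If $x$ is the last term of $\Psi$, then
$$JL^2y\le\sqrt J\,L^2\sqrt n\,y^{3/2}\le\sqrt{LJ}/m.$$
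Case (d) of Lemma 11 applies in both situations. ∎

**Proof of Remark 4.** Take $W$ to be spanned by $\bar Z(\mathcal I_2)$ and the pooled mean of $Z$ over $\mathcal A_h$. The pooled mean has mean squared error at most $h^2+d/(\gamma N)$. Step 5 and Lemma 9 give the upper bound. For the lower bound, every source is informative in cases (a) and (b) of Lemma 11 and in the argument for $1/n$. Revealing $\mathcal A_h$ does not affect those arguments. ∎

**Proof of Theorem 5.** For the upper bound, use orthonormal piecewise polynomials of degree $\lfloor\beta\rfloor$ on congruent cubes, with $d\asymp\mathcal R_\beta^{-p/(2\beta)}$. Assumption 2 holds after enlarging $B$, and $a^2\le Cd^{-2\beta/p}\le C\mathcal R_\beta$.

If $\mathcal R_\beta=n^{-2\beta/(2\beta+p)}$, then $d/n\le C\mathcal R_\beta$. Otherwise, each of $h^2$, $d/N$, $\sqrt{d/(Nm)}$ and $\Psi$ is at most $C\mathcal R_\beta$. Since $\mathcal R_\beta\ge1/n$, we have $\log(ed)\le C\log(en)$. Theorem 2 gives the upper bound.

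For the lower bound, let $y=\min\{n^{-2\beta/(2\beta+p)},x\}$, where $x$ is a positive summand of $\mathcal R_\beta$ or $\Psi$. Take $x=\infty$ if $m=1$. Then $ny\le y^{-p/(2\beta)}$.

Given $J\le y^{-p/(2\beta)}$, choose $J$ cubes of side $1/\lceil J^{1/p}\rceil$, and let $\varphi$ be a rescaled smooth bump on each. The functions $\mu^{\rho\omega}$ have Hölder norm at most $C\rho J^{\beta/p}$. This is at most $1$ when $\rho^2=cy$ with $c$ small.

For the three summands other than $\Psi$, and for $m=1$, take $J=\lfloor y^{-p/(2\beta)}\rfloor$ and apply cases (a)–(c) of Lemma 11. The terms of $\Psi$ are handled exactly as in Theorem 3, because the choice $J=\lfloor ny\rfloor$ is admissible. ∎

## References

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39(2), 2011.

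A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *Symposium on Theory of Computing*, 2017.

I. Diakonikolas, G. Iakovidis, D. M. Kane, and T. Pittas. Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772, 2025.

A. Fisch, T. Schuster, T. Jaakkola, and R. Barzilay. Few-shot conformal prediction with auxiliary tasks. In *International Conference on Machine Learning*, 2021.

S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *The Annals of Statistics*, 50(6), 2022.

S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.

A. Jain, R. Sen, W. Kong, A. Das, and A. Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973, 2023.

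W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. In *International Conference on Machine Learning*, 2020.

S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. *IEEE Transactions on Information Theory*, 2025.

J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113(523), 2018.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

S. Li, T. T. Cai, and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society Series B*, 84(1), 2022.

X. Meng and Y. Li. Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684, 2026.

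M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. In *Innovations in Theoretical Computer Science*, 2018.

T. J. Rivlin. *Chebyshev Polynomials*, second edition. Wiley, 1990.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *Advances in Neural Information Processing Systems*, 2017.

Y. Tian and Y. Feng. Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118(544), 2023.

Y. Tian, M. Li, and M. Avella Medina. Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681, 2026.

J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*, 2016. arXiv:1506.04711.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

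C. Zhang, T. Li, J. Xie, L. Kong, and B. Jiang. Transfer conformal predictive inference for regression. *Journal of Machine Learning Research*, 27:1–68, 2026.
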